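# Increasing Couplings and the Tails of Monotone Statistics in Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hoeffding's theorem compares samples of size $n$, drawn with and without replacement from $N$ real values, through convex functions of their sums. We compare them through all statistics that increase with each observation. The two distribution functions of such a statistic differ by $O\big(\min\{1,(n/N)\sqrt{\log n}\}\big)$. Each tail probability without replacement is at most $n^{O(n/N)}$ times the corresponding probability with replacement. When the values are distinct and $2\le n\le N/2$, both bounds are optimal up to the implied constants. The first bound yields a coupling in which one sample dominates the other term by term, outside an event of that probability. It follows from a theorem for arbitrary partially ordered populations, which also gives the optimal worst-case rate for orders of width at most $\sqrt n$ and the optimal rate for grids of dimension at least three.

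## 1. Introduction

Let $P$ be a population of $N$ items, let $2\le n\le N$, and put $f=n/N$. Throughout, $X=(X_1,\dots,X_n)$ is a uniform sample from $P$ without replacement, and $Y=(Y_1,\dots,Y_n)$ is one with replacement. The classical comparison between them is the following [H3, Theorem 4].

*Theorem 1.1:* (W. Hoeffding) If the items carry real values and $\Phi$ is convex, then
$${\rm Ex}[\Phi(X_1+\dots+X_n)]\le{\rm Ex}[\Phi(Y_1+\dots+Y_n)].$$

Luh and Pippenger [L3] proved this by a martingale coupling, and their argument applies equally to vector values. Ben-Hamou, Peres and Salez [B1] adapted the coupling to weighted sampling. The purpose of these results is to carry tail bounds from $Y$ over to $X$. They do so for sums, and for bounds obtained from convex functions.

Luh and Pippenger introduce martingale couplings as the counterpart of increasing couplings, which characterize comparison by increasing functions. Our subject is this other comparison. Call a statistic $g(x_1,\dots,x_n)$ *increasing* if it is nondecreasing in each argument. Examples are sums, quantiles, trimmed means, the Hodges–Lehmann estimator and, up to sign, the one-sided Kolmogorov–Smirnov statistics. Define
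$$\Delta=\Delta(P,n)=\max_g\big|{\rm Ex}[g(X)]-{\rm Ex}[g(Y)]\big|,$$
where $g$ ranges over increasing statistics with values in $[0,1]$.

By Strassen's theorem [S2], there is a coupling in which $X_i\le Y_i$ for all $i$ with probability at least $1-\Delta$. There is another with the inequalities reversed, and $\Delta$ is the least number for which both exist.

We write $C$ and $c$ for positive constants that may change from line to line. They are absolute, except that for grids they may depend on the dimension.

*Theorem 1.2:* For every population of real values,
$$\Delta\le C\,\frac nN\sqrt{\log n}.$$
If the values are distinct and $n\le N/2$, then $\Delta\ge c\min\{1,(n/N)\sqrt{\log n}\}$.

Arbitrary statistics can tell the two samples apart once $n$ is of order $\sqrt N$, by noticing a repetition. Increasing statistics cannot do so until $n$ is of order $N/\sqrt{\log N}$. For small tail probabilities we need a multiplicative comparison.

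*Theorem 1.3:* For every population of real values and every nonnegative increasing or decreasing statistic $g$,
$${\rm Ex}[g(X)]\le\min\Big\{n^{Cn/N},\ 1+\frac{n(n-1)}{2N}\Big\}\,{\rm Ex}[g(Y)].$$
If the values are distinct and $n\le N/2$, some nonnegative increasing $g$ satisfies ${\rm Ex}[g(X)]\ge n^{cn/N}\,{\rm Ex}[g(Y)]>0$.

For example, let $T$ be any increasing statistic and $t$ any threshold. Then
$$\Pr[T(X)\ge t]\le n^{Cn/N}\Pr[T(Y)\ge t],$$
and likewise for the lower tail. Thus every tail bound for $T(Y)$ transfers to $T(X)$, however it was proved. The loss is a constant factor if $n\le N/\log N$, and a factor $1+o(1)$ if $n\log n=o(N)$.

Conditioning on the empirical distribution turns the two upper bounds into finite de Finetti theorems. They compare $n$ terms of any exchangeable real sequence of length $N$ with a mixture of independent identically distributed sequences.

The definition of $\Delta$ makes sense whenever $P$ is partially ordered, with ties allowed. Let $\mathcal F$ be the set of increasing functions $\varphi:P\to{\bf R}$ with
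$$\sum_{x\in P}\varphi(x)=0,\qquad \max\varphi-\min\varphi\le1,\qquad f\sum_{x\in P}\varphi(x)^2\le1.$$
The last condition says that $\sum_i\varphi(Y_i)$ has variance at most one. Put
$$\Gamma={\rm Ex}\Big[\max_{\varphi\in\mathcal F}\Big|\sum_{i=1}^n\varphi(Y_i)\Big|\Big].$$
Our general result bounds the distance for all increasing statistics by a quantity that involves only sums of independent variables.

*Theorem 1.4:* For every partially ordered population, $\Delta\le C\,(n/N)(1+\Gamma)$.

The *width* of $P$ is the largest size of a set of pairwise incomparable items.

*Theorem 1.5:*

(a) If $P$ has width at most $w$, then $\Delta\le C(n/N)\sqrt{w\log n}$. Suppose that $w\le\sqrt n$, that $n\le N/2$, and that $P$ consists of $w$ mutually incomparable chains, without ties, whose lengths differ by at most one. Then $\Delta\ge c\min\{1,(n/N)\sqrt{w\log n}\}$.

(b) Let $P=\{1,\dots,q\}^d$ with the coordinatewise order, and let $n\le N/2$. If $d\ge3$, then $\Delta$ lies between two constant multiples of $\min\{1,(n/N)\,n^{1/2-1/d}\}$. If $d=2$, then $\Delta\le C(n/N)\log^2n$.

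Theorem 1.2 is the case $w=1$ of part (a). We do not claim that Theorem 1.4 is sharp for every order, and we do not determine the exact order for $d=2$.

The closest earlier results concern total variation. Diaconis and Freedman [D1] bound it by $O(n^2/N)$, and by $O(wn/N)$ when there are only $w$ different values. Stam's entropy bound [S1] improves the latter to $O(\sqrt w\,n/N)$. Han and Niles-Weed [H2] unify the two regimes for samples observed through noise.

Stam's rate is a special case of Theorem 1.4. If the $w$ values are declared incomparable, then every statistic is increasing, and $\Gamma\le\sqrt w$ by the Cauchy–Schwarz inequality. For a noiseless population of distinct values, however, total variation gives nothing beyond $n\approx\sqrt N$.

Some special statistics have been treated beyond that range. Bobkov [B2] obtained the rate $n/N$ for products of bounded functions of single observations. Negative association [J] compares products of nonnegative increasing functions. For the related approximation of sums of rare events by compound Poisson laws, see Zaitsev [Z] and Götze and Zaitsev [G].

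The proof of Theorem 1.4 projects the empirical discrepancy onto the increasing functions and then integrates by parts. In Gaussian models, this combination is used to compute degrees of freedom in isotonic regression [M] and statistical dimensions of cones [A]. Lemma 3.1 below is an analogue, for a finite population, of the Skorokhod isometry on Poisson space [L1]. The grid exponent in Theorem 1.5 is familiar from the study of lower layers [D2] and of isotonic regression [H1].

Section 2 gives the identities used throughout. Section 3 proves Theorem 1.4, and Sections 4 and 5 prove the upper bounds in Theorems 1.5 and 1.3. Section 6 proves all the lower bounds.

## 2. Replacing One Draw at a Time

Both samples are exchangeable. Averaging over permutations, we may therefore assume that $g$ is symmetric, and we regard it as a function of multisets. We write $S+x$ for $S$ with a copy of $x$ adjoined, and $\varphi(S)=\sum_{x\in S}\varphi(x)$. Inner products and norms of functions on $P$ use counting measure.

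Take $X$ and $Y$ independent, and put
$$H_k={\rm Ex}[g(X_1,\dots,X_k,Y_{k+1},\dots,Y_n)].$$
Then $H_1={\rm Ex}[g(Y)]$ and $H_n={\rm Ex}[g(X)]$.

Fix $1\le k<n$. Let $A$ and $B$ be uniform random subsets of $P$ of sizes $k$ and $k+1$. Put
$$p=k/N,\qquad D={\bf 1}_A-p.$$
Let $g_k$ be $g$ averaged over $Y_{k+2},\dots,Y_n$, and let $g_A(x)=g_k(A+x)$. If $g$ is increasing, so are $g_k$ and $g_A$. In $H_k$ the draw numbered $k+1$ is uniform on $P$, while in $H_{k+1}$ it is uniform on $P\setminus A$. Hence
$$H_k-H_{k+1}=\frac{{\rm Ex}[\langle D,g_A\rangle]}{N-k}.\tag{2.1}$$

A uniform draw from $P$ repeats a member of $A$ with probability $k/N$. Put $x=X_k$ and $y=X_{k+1}$, and let $S$ consist of $X_1,\dots,X_{k-1},Y_{k+2},\dots,Y_n$. By symmetry in $x$ and $y$,
$$H_{k+1}-H_k=\frac k{2N}\,{\rm Ex}\big[2g(S+x+y)-g(S+2x)-g(S+2y)\big].\tag{2.2}$$

Finally, counting pairs in two ways gives, for any function $F$,
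$${\rm Ex}\sum_{x\notin A}F(A,x)=\kappa\,{\rm Ex}\sum_{x\in B}F(B-x,x),\qquad \kappa=\frac{N-k}{k+1}.\tag{2.3}$$

## 3. Proof of Theorem 1.4

Put $\gamma=1+\Gamma$. We may assume that $f\le1/2$ and $f\gamma\le1$, since otherwise the bound is trivial.

For $S\subseteq P$, let
$$M(S)=\max_{\varphi\in\mathcal F}|\varphi(S)|,\qquad \rho(S)=1+M(S)/\gamma.$$
If $S$ is a uniform subset of a given size at most $n$, then
$${\rm Ex}[\rho(S)^4]\le C.\tag{3.1}$$
Indeed, the vector form of Theorem 1.1 lets us replace $S$ by a sample with replacement. Jensen's inequality lets us increase its size to $n$. The Hoffmann-Jørgensen inequality [L2, Theorem 6.20] bounds the $L^4$ norm of a sum of independent vectors, each of norm at most one, by $C$ times one plus its $L^1$ norm. This gives (3.1).

Let $\mathcal K$ be the compact convex set of increasing functions with sum zero and oscillation at most one. Let $\varphi_S$ be the unique maximizer over $\mathcal K$ of
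$$\varphi(S)-\tfrac12\gamma f\|\varphi\|^2.$$
It satisfies the variational inequality
$$\langle\psi-\varphi_S,\ {\bf 1}_S-\gamma f\varphi_S\rangle\le0\qquad(\psi\in\mathcal K).\tag{3.2}$$
By scaling, every $\psi\in\mathcal K$ satisfies
$$|\psi(S)|\le M(S)\max\{1,\sqrt f\,\|\psi\|\}.\tag{3.3}$$
Taking $\psi=0$ in (3.2) gives $\gamma f\|\varphi_S\|^2\le\varphi_S(S)$. Together with (3.3), this yields
$$\sqrt f\,\|\varphi_S\|\le\rho(S),\qquad 0\le\varphi_S(S)\le\gamma\rho(S)^2.\tag{3.4}$$

The main step concerns the sum
$$Z=\sum_{x\in B}\varphi_{B-x}(x),$$
in which each item is evaluated by the function fitted to the other items.

*Lemma 3.1:* ${\rm Ex}[Z^2]\le Ck/n$.

*Proof:* By (2.3), (3.4) and (3.1), the diagonal terms of $Z^2$ contribute at most
$$\kappa^{-1}{\rm Ex}\|\varphi_A\|^2\le Cp/f=Ck/n.$$

Let $V$ be a uniform subset of size $k-1$. The remaining terms contribute
$$\frac{k(k+1)}{(N-k)(N-k+1)}\ {\rm Ex}\sum_{\substack{x,y\notin V\\ x\ne y}}\varphi_{V+y}(x)\,\varphi_{V+x}(y),\tag{3.5}$$
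and the factor in front is at most $Cp^2$. Write $\varphi=\varphi_V$ and $\rho=\rho(V)$. For $y\notin V$, put
$$\nabla_y=\varphi_{V+y}-\varphi,\qquad d(y)=\nabla_y(y).$$
Apply (3.2) to $V$ with $\psi=\varphi_{V+y}$, and to $V+y$ with $\psi=\varphi$. This gives
$$\gamma f\langle\nabla_y,\varphi\rangle+\gamma f\|\nabla_y\|^2\ \le\ \nabla_y(V+y)\ \le\ \gamma f\langle\nabla_y,\varphi\rangle+d(y).$$
In particular $\gamma f\|\nabla_y\|^2\le d(y)\le2$. Using (3.4), we also obtain
$$|\nabla_y(V+y)|\le\rho\sqrt{\gamma d(y)}+d(y)\le3\rho\sqrt{\gamma d(y)}.\tag{3.6}$$

Put $\Sigma=\sum_{y\notin V}d(y)$. The function $\varphi$ has sum zero, so (2.3), with $k-1$ in place of $k$, gives
$${\rm Ex}[\Sigma]=\frac{N-k+1}k\,{\rm Ex}[\varphi_A(A)]+{\rm Ex}[\varphi_V(V)]\le C\gamma/p.\tag{3.7}$$

Now expand each product in (3.5) as $(\varphi(x)+\nabla_y(x))(\varphi(y)+\nabla_x(y))$. Since $\varphi$ and every $\nabla_y$ have sum zero, the three kinds of terms satisfy
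$$\sum\varphi(x)\varphi(y)\le\varphi(V)^2\le\gamma^2\rho^4,$$
$$\Big|\sum\nabla_y(x)\varphi(y)\Big|=\Big|\sum_{y\notin V}\varphi(y)\nabla_y(V+y)\Big|\le3\rho^2\sqrt{\gamma\Sigma/f},$$
$$\sum\nabla_y(x)\nabla_x(y)\le\sum_{y\notin V}\|\nabla_y\|^2\le\frac{\Sigma}{\gamma f}.$$
The second line uses (3.4), (3.6) and the Cauchy–Schwarz inequality. By (3.1) and (3.7), the expression (3.5) is therefore at most
$$Cp^2\Big(\gamma^2+\frac\gamma{\sqrt{pf}}+\frac1{pf}\Big).$$
This is at most $Cp/f$, because $\gamma\le1/f$ and $p\le f$. ∎

Let $g$ be increasing with values in $[0,1]$. After subtraction of its average, $g_A$ belongs to $\mathcal K$. Thus (3.2) and (3.4) give
$$\langle D,g_A\rangle\le\gamma f\langle g_A,\varphi_A\rangle+\gamma\rho(A)^2.\tag{3.8}$$

Let $u=g_A\varphi_A$ be the pointwise product. Then
$$(1-p)\langle g_A,\varphi_A\rangle=\sum_{x\notin A}u(x)+\langle D,u\rangle.$$
In terms of the positive and negative parts of $\varphi_A$,
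$$u=g_A\varphi_A^+-\varphi_A^-+(1-g_A)\varphi_A^-.$$
Each of these three functions is increasing or decreasing. Each has oscillation at most one and norm at most $\|\varphi_A\|$. Centering them and applying (3.3) and (3.4), we get $|\langle D,u\rangle|\le3\gamma\rho(A)^2$. Moreover, (2.3) gives
$${\rm Ex}\sum_{x\notin A}u(x)=\kappa\,{\rm Ex}[g_k(B)Z].$$

Substitute these facts into (3.8). Using $f\gamma\le1$ and Lemma 3.1, we find
$${\rm Ex}[\langle D,g_A\rangle]\le\frac{\gamma n}{k+1}\,{\rm Ex}|Z|+C\gamma\le C\gamma\sqrt{n/k}.$$
Summing (2.1) over $k$ now gives ${\rm Ex}[g(Y)]-{\rm Ex}[g(X)]\le Cf\gamma$.

For the opposite inequality, reverse the order of $P$ and use $1-g$. This does not change $\Gamma$. ∎

## 4. Chains and Grids

We now bound $\Gamma$, and so obtain the upper bounds in Theorems 1.2 and 1.5. An *up-set* is a set whose indicator is increasing. For $R\subseteq P$, let $m(R)=f|R|$ and
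$$\xi(R)=\max_U\Big|\#\{i:Y_i\in U\cap R\}-m(U\cap R)\Big|,$$
where $U$ ranges over up-sets.

*Lemma 4.1:* Partition $P$ into an exceptional set $R_0$ and nonempty blocks $R_1,\dots,R_J$. Suppose that each block $R_j$ has a *predecessor* $R_j'\subseteq P$ such that:

- every item of $R_j'$ is at least as large as every item of $R_j$;
- $|R_j|\le b|R_j'|$;
- no item lies in more than $b$ predecessors.

Then
$${\rm Ex}\Big[\max_{\varphi\in\mathcal F}\Big|\sum_i\big(\varphi^+(Y_i)-{\rm Ex}[\varphi^+(Y_i)]\big)\Big|\Big]\le2m(R_0)+b\Big(\sum_{j\ge1}\frac{{\rm Ex}[\xi(R_j)^2]}{m(R_j)}\Big)^{1/2}.$$

*Proof:* Let $a_j$ be the maximum of $\varphi^+$ on $R_j$. The hypotheses give
$$\sum_jm(R_j)a_j^2\le b^2f\|\varphi\|^2\le b^2.$$
Integration over the level sets of $\varphi^+$ shows that $R_j$ contributes at most $a_j\xi(R_j)$ to the centered sum. Apply the Cauchy–Schwarz inequality to these contributions, and use $\varphi^+\le1$ on $R_0$. ∎

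Reversing the order gives the same estimate for $\varphi^-$. Both classes of populations below are closed under reversal, so it suffices to bound the right-hand side of the lemma.

We need the following standard estimate (compare [D2]). If $R$ is a product of $d$ chains and $m=m(R)$, then
$$\frac{{\rm Ex}[\xi(R)^2]}m\le\begin{cases}C,&d=1,\\ C\log^2(2+m),&d=2,\\ C(1+m^{1-2/d}),&d\ge3.\end{cases}\tag{4.1}$$

To verify it, condition on the number $r$ of draws in $R$, which has mean $m$ and variance at most $m$. Represent these draws as monotone images of uniform points in $[0,1)^d$. For $d=1$, the Dvoretzky–Kiefer–Wolfowitz inequality gives discrepancy $O(\sqrt r)$ in $L^2$.

For $d\ge2$, label each dyadic cube of side $2^{-l}$ as inside, outside or on the boundary of a given up-set. Each diagonal line of cubes contains at most one boundary cube, so there are at most $d2^{l(d-1)}$ boundary cubes. Only their children need new labels at the next level. Hence there are at most $\exp(C2^{l(d-1)})$ labelings at level $l$.

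The cubes that newly become inside at level $l$ have total volume $O(2^{-l})$. By Bernstein's inequality and a union bound, their maximal discrepancy has $L^2$ norm at most
$$C\big(\sqrt{r2^{l(d-2)}}+2^{l(d-1)}\big).$$
Stop when $2^{ld}$ is of order $r$. The same estimate shows that the remaining boundary cubes contribute $O(r^{1-1/d})$. The total is $O(\sqrt r\log(2+r))$ for $d=2$, and $O(r^{1-1/d})$ for $d\ge3$. Averaging over $r$ proves (4.1).

*Width at most $w$.* By Dilworth's theorem, $P$ splits into at most $w$ chains. Put $\ell=\lceil N/n^2\rceil$. Starting from the top, cut each chain into blocks of sizes $\ell,\ell,2\ell,4\ell,\dots$, allowing the last block to be incomplete. The predecessor of a block is the block just above it.

If $\ell=1$, each top block serves as its own predecessor. If $\ell\ge2$, put the top blocks into $R_0$. In that case
$$m(R_0)\le\min\{n,2w/n\}\le\sqrt{2w}.$$
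There are $O(w\log n)$ blocks, and $b=2$. Lemma 4.1 and (4.1) give $\Gamma\le C\sqrt{w\log n}$.

*Grids.* Cut each coordinate in the same way, with $\ell=\lceil q/n\rceil$. Take the products of the resulting intervals as blocks, and the products of their predecessors as predecessors, so that $b=2^d$. If $\ell\ge2$, let $R_0$ consist of the items having some coordinate in a top interval. Then $m(R_0)\le2d$.

There are $O(\log^dn)$ blocks. For $d\ge3$, summing geometric series gives
$$\sum_jm(R_j)^{1-2/d}\le Cn^{1-2/d}.$$
Thus $\Gamma\le Cn^{1/2-1/d}$ for $d\ge3$, and $\Gamma\le C\log^2n$ for $d=2$.

Theorem 1.4 now gives the upper bounds in Theorem 1.5, and hence in Theorem 1.2.

## 5. Proof of the Upper Bound in Theorem 1.3

Number the items $1,\dots,N$ in decreasing order of value, breaking ties arbitrarily. By reversal, it suffices to treat increasing $g$.

*Proposition 5.1:* ${\rm Ex}[g(X)]\le\big(1+n(n-1)/2N\big)\,{\rm Ex}[g(Y)]$.

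*Proof:* We use the coupling of [L3]. Draw $Y$, and suppose that it contains $n-z$ distinct items. Complete these to a set $X$ of $n$ items by drawing uniformly from the unseen items.

List $X$ in decreasing order, and let $W_1,\dots,W_n$ be the multiplicities of its items in $Y$. Exactly $z$ of these are zero. Given the multiset of multiplicities, $X$ is uniform, and the multiplicities occur in a uniformly random order independent of $X$.

If all partial sums of the numbers $W_i-1$ are nonnegative, then the sorted sample $Y$ dominates the sorted sample $X$. This event has conditional probability $1/(z+1)$. To see this, append one more step equal to $-1$. By the cycle lemma [D3], exactly one of the $n+1$ rotations of any arrangement has all its proper partial sums nonnegative. That rotation ends in $-1$, and a random arrangement ends in $-1$ with probability $(z+1)/(n+1)$.

Consequently
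$${\rm Ex}[g(Y)]\ge{\rm Ex}[g(X)]\ {\rm Ex}\Big[\frac1{z+1}\Big].$$
Jensen's inequality and ${\rm Ex}[z]\le\binom n2/N$ complete the proof. ∎

For small sampling fractions we use the following estimate.

*Proposition 5.2:* If $p\le1/4$, then ${\rm Ex}[\langle D,g_A\rangle]\ge-C\log(k+1)\,H_{k+1}$.

*Proof:* Put $G=H_{k+1}={\rm Ex}[g_k(B)]$. Write $A[s]=|A\cap[1,s]|$, and call an item *vacant* if it is not in $A$.

Subsets of a given size, ordered by their counting functions, form a distributive lattice on which $g_k$ is increasing. The same holds after fixing the number of elements in an initial segment. We shall use the FKG inequality [F]: under the uniform measure on a finite distributive lattice, an increasing function and a decreasing function have nonpositive covariance.

Let $\partial(s)=g_A(s)-g_A(s+1)\ge0$. Summation by parts gives
$$\langle D,g_A\rangle=\sum_{s=1}^{N-1}(A[s]-ps)\,\partial(s).$$
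For an interval $L$, put
$$T(L)={\rm Ex}\sum_{s\in L}(ps-A[s])^+\partial(s).$$
We shall cover $\{1,\dots,N-1\}$ by $O(\log(k+1))$ intervals, each with $T(L)\le CG$.

*The top interval.* Let $L$ consist of the $s\le8/p$. If $A[s]<ps$, then there are at least $(1-p)s$ vacant items $y\le s$, and all of them have $A[y]\le7$. Hence
$$T(L)\le\frac p{1-p}\,{\rm Ex}\sum_{y\notin A,\ A[y]\le7}g_A(y)\le8G.$$
The last step is (2.3), in which only the first eight elements of $B$ contribute. This settles the case $k\le8$, so assume that $k>8$.

*The bottom interval.* Let $L$ consist of the $s\ge N-4/p$, and let $Q(S)$ count the elements of $S$ exceeding $N-4/p$. On $L$ we have $ps-A[s]\le Q(A)$. There are at least $N/5$ vacant items $y\le N/2$, and each satisfies $g_A(y)\ge\sum_{s\in L}\partial(s)$. Since $Q$ is decreasing, (2.3) and the FKG inequality give
$$T(L)\le5\,{\rm Ex}[g_k(B)Q(B)]\le5G\,{\rm Ex}[Q(B)]\le CG.$$

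*The remaining intervals.* The rest of the range is covered by $O(\log k)$ intervals $L=(x-r,x]$ with
$$r\le\min\{x/2,N-x\},\qquad m:=p\min\{x,N-x\}\ge4.$$
Fix one of them, and put $\Lambda(S)=\max_{s\in L}(ps-S[s])^+$. Let $g^\uparrow$ and $g^\downarrow$ be the averages of $g_A$ over the vacant items in $[1,x]$ and in $(x,N]$. An empty average is taken to be zero.

If $s\in L$ and $A[s]<ps$, then at least $3/8$ of the vacant items of $[1,x]$ lie in $[1,s]$. Also $g^\downarrow\le g_A(x+1)$. Therefore
$$T(L)\le3\,{\rm Ex}[\Lambda(A)(g^\uparrow-g^\downarrow)].$$

Put $q=B[x]$ and $q'=k+1-q$, and define
$$\alpha=\frac{\kappa q}{x-q+1},\qquad\beta=\frac{\kappa q'}{N-x-q'+1}.$$
Let $E$ be the event that $B[s]<ps+1$ for some $s\in L$. Deleting an element $y>x$ from $B$ does not change $\Lambda$. Deleting an element $y\le x$ increases it by at most ${\bf 1}_E$. So (2.3) gives
$$T(L)\le3\,{\rm Ex}\Big[g_k(B)\big(\alpha{\bf 1}_E+(\alpha-\beta)^+\Lambda(B)\big)\Big].$$
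Both ${\bf 1}_E$ and $\Lambda$ are decreasing. By the FKG inequality conditional on $q$, it remains to show that, for every $q$,
$$\alpha\Pr[E\mid q]+(\alpha-\beta)^+\,{\rm Ex}[\Lambda(B)\mid q]\le C.\tag{5.1}$$

If $q\ge3x/4$, then $B[s]\ge s/2\ge ps+1$ on $L$, and the left side vanishes. Assume that $q<3x/4$, and write $z=q-px$. Then $\alpha\le4(1+z^+/m)$. Furthermore,
$$\alpha-\beta=\kappa\,\frac{q(N+2)-(k+1)(x+1)}{(x-q+1)(N-x-q'+1)},$$
and the numerator is at most $z(N+2)$. This proves (5.1) for $z\le0$.

For $z>0$, the two factors of the denominator are at least $x/4$ and $3(N-x)/4$. Thus $(\alpha-\beta)^+\le Cz/m$. Put
$$\zeta=\max_{s\in L}|B[s]-qs/x|.$$
Then $ps-B[s]\le\zeta-z/2$ on $L$.

Given $q$, the ratios $B[s]/s$ form a martingale as $s$ decreases from $x$. The number of elements of $B$ in $L$ is hypergeometric, with mean at most $m+z$. Doob's inequality, and Theorem 1.1 applied to fourth moments, give
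$${\rm Ex}[\zeta^4\mid q]\le C(m+z)^2.$$
If $z\le m$, then (5.1) follows from $\alpha\le8$ and $z\Lambda(B)\le\zeta^2/2$. If $z>m$, then (5.1) follows from $\Pr[E\mid q]\le C/z^2$ and $z\Lambda(B)\le8\zeta^4/z^2$. ∎

Suppose that $n\le N/4$. By (2.1) and Proposition 5.2, there is an absolute constant $C_0$ such that
$$H_k\ge\Big(1-\frac{C_0\log n}N\Big)H_{k+1}.$$
If also $C_0\log n\le N/2$, multiplying these inequalities gives $H_n\le n^{2C_0f}H_1$.

In every other case $f$ is bounded below by an absolute constant. The factor in Proposition 5.1 is then at most $n\le n^{Cf}$. This proves the upper bound in Theorem 1.3.

## 6. Lower Bounds

Throughout this section $n\le N/2$, and $P$ is either a union of chains as in Theorem 1.5(a) or a grid of dimension $d\ge3$.

First suppose that $n$ is bounded by a constant. Let $g$ indicate that the sample meets a fixed up-set of $\lfloor N/2\rfloor$ items. Comparing the two probabilities of missing this set gives
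$${\rm Ex}[g(X)]-{\rm Ex}[g(Y)]\ge c\,2^{-n}/N.$$
This proves all the lower bounds for bounded $n$, so we may assume that $n$ is large.

We shall choose disjoint blocks $I_1,\dots,I_J$ with
$$|I_j|\le N/4,\qquad m_j:=f|I_j|\ge48^2,$$
and a set $U$ disjoint from them. Call a count $r$ *central* for $I_j$ if $|r-m_j|\le24\sqrt{m_j}$. Define $F_j$ by $F_j(0)=0$, $F_j(1)=144/\sqrt{m_j}$ and
$$2F_j(r+1)-F_j(r)-F_j(r+2)=\begin{cases}1/m_j,&r\text{ central},\\0,&\text{otherwise}.\end{cases}$$
All increments of $F_j$ lie between $72/\sqrt{m_j}$ and $144/\sqrt{m_j}\le3$.

Writing $S(I)$ for the number of elements of $S$ in $I$, put
$$F(S)=\sum_jF_j(S(I_j))+3S(U).$$
Adjoining an item $x$ increases $F$ by an amount between $0$ and $a(x)$. Here $a$ equals $144/\sqrt{m_j}$ on $I_j$, equals $3$ on $U$, and vanishes elsewhere. Let
$$\sigma^2=f\|a\|^2=144^2J+9f|U|.$$

*Choice for chains.* Take $U$ empty and $\ell=\lceil48^2/f\rceil$. From the top of each chain take consecutive blocks of sizes $\ell,4\ell,16\ell,\dots$, for as long as they fit and have size at most $N/4$. Every increment for one block is at least every increment for the next, so $F$ is increasing. Since $w\le\sqrt n$, the number $J$ has order $w\log n$. Hence $J/\sigma$ has order $\sqrt{w\log n}$.

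*Choice for grids.* Cut each coordinate into $L=\lfloor\frac12(n/48^2)^{1/d}\rfloor$ intervals of nearly equal length. Group the resulting cells into layers according to the sum of their indices. Take as blocks the cells of a largest layer, and let $U$ be the union of the higher layers. Items in distinct cells of one layer are incomparable, so $F$ is increasing. Here $J$ has order $n^{1-1/d}$ and $\sigma\le C\sqrt n$. Hence $J/\sigma\ge cn^{1/2-1/d}$.

In both cases $\sigma\le CJ$. Now let $S,x,y$ be as in (2.2), and let $T$ be the number of blocks for which $S(I_j)$ is central.

*Lemma 6.1:* Let $\Psi$ be increasing with $|\Psi''|\le\Psi'$, let $0<\varepsilon\le1$, and take $g=\Psi(\varepsilon F)$. Then
$$H_{k+1}-H_k\ge\frac k{nN}\,{\rm Ex}\Big[\Psi'(\varepsilon F(S))\,\big(c\varepsilon T-C\varepsilon^2\sigma^2\big)\Big].$$

*Proof:* If $x$ and $y$ lie in the same block, the expression inside the expectation in (2.2) vanishes. Otherwise put $u_x=F(S+x)-F(S)$. Then
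$$F(S+x+y)=F(S)+u_x+u_y,\qquad F(S+2x)=F(S)+2u_x-\delta_x.$$
Here $\delta_x=1/m_j$ if $x\in I_j$ and $S(I_j)$ is central, and $\delta_x=0$ otherwise.

The function $\Psi'$ varies by a bounded factor on intervals of bounded length. By Taylor's theorem, the expression in (2.2) is therefore at least
$$\Psi'(\varepsilon F(S))\Big(c\varepsilon(\delta_x+\delta_y)-C\varepsilon^2\big(a(x)^2+a(y)^2\big)\Big).$$

A central count is at most $3m_j/2\le3|I_j|/4$. So if $S(I_j)$ is central, the conditional probability that $x\in I_j$ and $y\notin I_j$ is at least $|I_j|/8N=m_j/8n$. Also ${\rm Ex}[a(x)^2\mid S]\le2\sigma^2/n$, and likewise for $y$. Averaging over $x$ and $y$ proves the lemma. ∎

To show that $T$ is usually large, put
$$Q=\sum_j\frac{|S(I_j)-m_j|}{\sqrt{m_j}}.$$
Then $J-T\le Q/24$. The variable $Q$ is a maximum of $2^J$ linear statistics, one for each choice of signs. Apply Theorem 1.1 to the exponential of each, and use $e^t\le1+t+t^2$ for $|t|\le1$. This gives
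$${\rm Ex}[e^Q]\le2^Je^{J+2}\le e^{4J},\tag{6.1}$$
where the factor $e^2$ allows for the two draws missing from $S$. In particular ${\rm Ex}[Q]\le4J$, and so $\Pr[T\ge J/2]\ge2/3$.

*The lower bounds on $\Delta$.* Applying (2.2) to $F$ itself gives
$$0\le H_{k+1}-H_k\le\frac{2kJ}{nN}.$$
Hence $|{\rm Ex}[F(S)]-{\rm Ex}[F(X)]|\le fJ+6$ for every $k$.

Next, expose the elements of $S$ one at a time. Changing the current draw from $v$ to $v'$ changes the conditional expectation of $F(S)$ by at most $a(v)+a(v')$. For draws without replacement, this follows by transposing $v$ and $v'$ in the rest of the sample. Summing the variances of the martingale increments gives ${\rm Var}[F(S)]\le C\sigma^2$.

Take
$$\varepsilon=\frac{\eta}{\max\{\sigma,fJ\}},\qquad \Psi(t)=\frac1{1+e^{\varepsilon{\rm Ex}[F(X)]-t}},$$
where $\eta$ is a small constant. By Chebyshev's inequality,
$$\varepsilon\,|F(S)-{\rm Ex}[F(X)]|\le1$$
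with probability at least $9/10$. Hence ${\rm Ex}[\Psi'(\varepsilon F(S))\,T]\ge cJ$.

We also have $\Psi'\le1$ and $\varepsilon\sigma^2\le C\eta J$. For small enough $\eta$, the positive term in Lemma 6.1 therefore dominates. Summing over $k$ gives
$$\Delta\ge H_n-H_1\ge cf\varepsilon J\ge c\min\{1,fJ/\sigma\}.$$
This proves the lower bounds in Theorems 1.2 and 1.5.

*The lower bound in Theorem 1.3.* Take a single chain, so that $J$ has order $\log n$ and $\sigma^2=144^2J$. Take $\Psi(t)=e^t$, and let $\varepsilon\le1/288$ be a small constant. Then $\varepsilon F(S)$ differs from a constant by at most $Q/2$.

Let ${\rm Ex}^*$ denote expectation after reweighting the law of $S$ by $e^{\varepsilon F(S)}$. Jensen's inequality and (6.1) give
$$\exp\big({\rm Ex}^*[Q]/2\big)\le\frac{{\rm Ex}[e^Q]}{{\rm Ex}[e^{-Q/2}]}\le e^{6J}.$$
Thus ${\rm Ex}^*[Q]\le12J$, and ${\rm Ex}^*[T]\ge J/2$.

Adjoining two items changes $F$ by at most $6$, so ${\rm Ex}[e^{\varepsilon F(S)}]\ge cH_k$. For small enough $\varepsilon$, Lemma 6.1 yields
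$$H_{k+1}\ge\Big(1+\frac{ckJ}{nN}\Big)H_k.$$
Multiplying over $k$ gives $H_n\ge e^{cfJ}H_1\ge n^{cf}H_1$. This completes the proof of Theorem 1.3. ∎
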